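# On a Converse to the Limit Theorems for Linear Combinations of Partial Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection among many populations leads to linear combinations of maxima taken over disjoint blocks of an i.i.d. sample. Jacobovic and Zuk derived limit laws for such combinations when the parent distribution lies in a max-domain of attraction. We ask whether this hypothesis can be weakened. Consider any fixed number of blocks, each holding a positive limiting share of the sample, and nonzero weights of either sign. We prove that a nondegenerate limit law forces the parent into a max-domain of attraction, except possibly in one case. In that case the normalization corresponds to the extreme value index $-1$, and blocks with different shares tie for the largest ratio of absolute weight to share. The exception cannot occur for equal absolute weights, for equal shares, or for parents that are unbounded above. The condition on the shares cannot be dropped: if one of two shares may tend to zero, however slowly, then every distribution is a possible limit.

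## 1. Introduction

A procedure for choosing the best $s$ of $k$ populations succeeds when the weakest of the good populations outperforms the strongest of the others. With symmetric noise, and in the indifference-zone formulation of Bechhofer [1], the guaranteed probability of success is therefore a value of the distribution function of a sum of two independent maxima. For large $k$ it can be studied by extreme value theory.

Jacobovic and Zuk [12] developed this approach. They split an i.i.d. sample into finitely many blocks and found the limit of a linear combination of the block maxima. Their theorems assume that the parent distribution $F$ belongs to a max-domain of attraction, so that each maximum has a limit law of its own. The applications need only a limit for the combination. Could such a limit exist for more distributions?

Oscillations of different maxima can indeed cancel. For small $\epsilon>0$, the distribution
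$$F(z)=\exp\{-e^{-z}(1+\epsilon\cos\pi z)\}$$
lies in no domain of attraction. Take two blocks whose sizes have limiting ratio $e:1$, with maxima $M^{(1)}$ and $M^{(2)}$. Then $\max(M^{(1)},M^{(2)}+1)-\ln k$ has a Gumbel limit. In the law of the sum $M^{(1)}+M^{(2)}$ the oscillations cancel to first order in $\epsilon$. Our main theorem shows that, for linear combinations over proportional blocks, the cancellation is never complete, apart from one case at the index $-1$ that we leave open.

The closest earlier work concerns the two extremes of one sample. Limit laws for the range go back to Gumbel [8], and de Haan [9] studied necessary and sufficient conditions for its convergence. Bingham [2] treated the mid-range and the symmetrized extremal laws. We claim no novelty for the two-block cases covered by these papers. A converse for quotients of upper order statistics is due to Smid and Stam [17]. We know of no earlier converse for arbitrarily many blocks with unequal sizes and weights.

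Our argument starts from the stochastic compactness of maxima, studied by de Haan and Ridder [10]. Identifying the factors of a convolution through Hadamard's theorem is Cramér's idea [4], and the difference equations below resemble those in Linnik's theory of linear forms [13]. When the index is positive, or at most $-1$, or zero, the moment generating functions are not entire, so other devices are needed.

Section 2 states the converse and reduces it to four lemmata, three of which are proved in Section 3. Section 4 applies the result to selection and constructs the example with a vanishing share. Section 5 discusses what remains open.

## 2. A Converse for Linear Combinations of Partial Maxima

Let $X_1,X_2,\ldots$ be i.i.d. with distribution function $F$, which need not be continuous. Fix $T\ge1$ and nonzero real weights $\alpha_1,\ldots,\alpha_T$. For each $k\ge T$, split $X_1,\ldots,X_k$ into blocks of deterministic sizes $\delta_k^{(1)},\ldots,\delta_k^{(T)}$. Let $M_k^{(t)}$ be the maximum of block $t$, and put
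$$S_k=\sum_{t=1}^T\alpha_tM_k^{(t)}.$$
We assume that
$$\delta_k^{(t)}/k\longrightarrow r_t>0,\qquad t=1,\ldots,T. \tag{2.1}$$
For one value of the extreme value index we also use the condition
$$\text{all indices $t$ that maximize }|\alpha_t|/r_t\text{ have the same share }r_t. \tag{2.2}$$
It holds when the $|\alpha_t|$ are equal, when the $r_t$ are equal, and for almost every weight vector once the shares are fixed.

Throughout, $E,E',E_t,E_t'$ are independent standard exponential variables. The extreme value law $G_\gamma$ is the law of $(E^{-\gamma}-1)/\gamma$, read as $-\ln E$ for $\gamma=0$. Its domain of attraction is $D(G_\gamma)$.

**Theorem 2.1.** *Assume (2.1), and suppose that $a_k(S_k-b_k)$ converges in law to a nondegenerate $V$, where $a_k>0$. Then $(a_k)$ is regularly varying with some index $-\gamma\in\mathbb R$. If $\gamma\ne-1$, or if (2.2) holds, then $F\in D(G_\gamma)$ and $V$ has the type of*
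$$\sum_{t=1}^T\alpha_tr_t^{\gamma}Y_t,\qquad Y_1,\ldots,Y_T\ \text{i.i.d. with law }G_\gamma.$$

**Corollary 2.2.** *Assume (2.1). Suppose that (2.2) holds or that $F$ has an infinite right endpoint. Then $S_k$ has a nondegenerate limit law under some affine normalization if and only if $F$ lies in a max-domain of attraction.*

### 2.1 Proofs

Put $w_t=|\alpha_t|$. After rescaling and relabeling, $w_1=\max_tw_t=1$. Let $W$ be the difference of two independent copies of $V$. The letter $C$ denotes constants that may change between occurrences.

For a nonincreasing $Q:(0,\infty)\to\mathbb R$ and $u>0$, define
$$S_Q(u)=\sum_tw_t\Big[Q\Big(\frac{E_t}{r_tu}\Big)-Q\Big(\frac{E_t'}{r_tu}\Big)\Big].$$
Let $Q_F(y)=F^{\leftarrow}(e^{-y})$, where $F^{\leftarrow}$ is the quantile function. The maximum of $n$ observations has the law of $Q_F(E/n)$. The total variation distance between $E/u$ and $E/u'$ tends to zero as $u/u'\to1$. Symmetrizing the hypothesis therefore gives
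$$a_{\lfloor u\rfloor}S_{Q_F}(u)\xrightarrow{\mathcal L}W,\qquad u\to\infty. \tag{2.3}$$

Let $\mathcal K$ be the set of nonincreasing $Q$ with $\int_1^2Q=0$ such that
$$S_Q(u)\overset{d}{=}c_Q(u)W\quad\text{for all }u>0,$$
where $c_Q>0$ and $c_Q(1)=1$. We identify functions that agree almost everywhere and use the topology of $L^1_{\rm loc}$. For monotone functions, convergence in this topology is convergence almost everywhere.

When $Q$ is understood, write $c=c_Q$ and $b(v)=\int_1^2Q(y/v)\,dy$. The maps
$$Q_v(y)=\frac{Q(y/v)-b(v)}{c(v)},\qquad v>0,$$
form a flow on $\mathcal K$, with $(Q_v)_{v'}=Q_{vv'}$ and $c_{Q_v}(u)=c(uv)/c(v)$. Let $\mathcal O(Q)$ be the closure of the orbit of $Q$. Finally, let $Q^{[k]}(y)$ be $a_kQ_F(y/k)$, shifted to have integral zero over $[1,2]$.

**Lemma 1.** *The set $\mathcal K$ is compact, and $c_Q(v)$ and $Q_v$ are continuous in $(Q,v)$. Every subsequence of $(Q^{[k]})$ has a further subsequence converging to some $Q\in\mathcal K$, and along it $a_k/a_{\lfloor ku\rfloor}\to c_Q(u)$. There are $L\ge2$ and $C$ such that, for all $Q\in\mathcal K$, $y,v>0$ and $u\in[1/L,L]$,*
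$$\frac{c(1/y)}{L}\le Q(y/L)-Q(Ly)\le Cc(1/y),\qquad \frac1C\le\frac{c(uv)}{c(v)}\le C. \tag{2.4}$$

**Lemma 2.** *There is $\gamma\in\mathbb R$ such that $c_Q(u)=u^\gamma$ for all $Q\in\mathcal K$ and $u>0$.*

**Lemma 3.** *If $\gamma\neq-1$ or (2.2) holds, then $\mathcal O(Q)$ contains a fixed point of the flow for every $Q\in\mathcal K$.*

**Lemma 4.** *If $\mathcal O(Q)$ contains a fixed point, then $Q$ is that fixed point.*

*Proof (Lemma 1).* Consider the event that $E_1'/r_1>y$ and that the terms of $S_Q(1)$ with $t\ge2$ have a nonnegative sum. It is independent of $E_1$ and has probability at least $e^{-r_1y}/2$. Hence, for every nonincreasing $Q$ and nondecreasing $g\ge0$,
$$\mathbb E\,g\big(Q(E/r_1)-Q(y)\big)\le2e^{r_1y}\,\mathbb E\,g(S_Q(1)). \tag{2.5}$$
Taking indicators of half-lines shows that the members of $\mathcal K$ and the functions $Q^{[k]}$ are locally uniformly bounded. Helly's theorem provides convergent subsequences.

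Along such a subsequence, with limit $Q$, the corresponding sums converge almost surely to $S_Q(u)$. This remains true when $u$ is replaced by $u_n\to u$. Since $S_Q(1)\overset d=W$, the function $Q$ is nonconstant, so every $S_Q(u)$ is nondegenerate. The convergence of types theorem and (2.3) now give all assertions except (2.4).

By compactness, $Q(1/L)-Q(L)\ge1/L$ throughout $\mathcal K$ for some $L$, since otherwise $\mathcal K$ would contain a constant. Compactness also bounds this difference above, and bounds $c_Q$ above and away from zero on $[1/L,L]$. Apply these bounds to $Q_{1/y}$ and $Q_v$. ∎

Lemmata 2–4 are proved in Section 3.

*Proof (Theorem 2.1).* Lemmata 1 and 2 give $a_k/a_{\lfloor ku\rfloor}\to u^\gamma$. Under either additional assumption, Lemmata 3 and 4 show that every $Q\in\mathcal K$ is a fixed point. Thus $Q(E/v)=v^\gamma Q(E)+b(v)$, and $Q(E)$ is max-stable of type $G_\gamma$. Its scale is determined by $W$ and its location by $\int_1^2Q=0$. So $\mathcal K$ consists of one point $Q$, and $Q^{[k]}\to Q$.

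Since $Q^{[k]}(E)$ has the law of a normalized maximum of $k$ observations, $F\in D(G_\gamma)$. With the same normalization, the independent block maxima converge to $Q(E_t/r_t)$. This identifies the type of $V$. ∎

*Proof (Corollary 2.2).* Sufficiency follows from the convergence of the independent block maxima, as in [12]. For necessity it remains to show that $\gamma=-1$ implies a finite right endpoint. The local boundedness of $Q^{[k]}$ gives $Q_F(1/(2k))-Q_F(1/k)\le C/a_k$. If $\gamma=-1$, then $a_{2k}/a_k\to2$. Summing over $k=2^j$ gives $Q_F(0+)<\infty$. ∎

## 3. Proofs of the Lemmata

### 3.1 Analytic Tools

We use three classical facts.

- **(F1)** Let $f\not\equiv0$ be bounded and holomorphic in a half-plane, and continuous up to the boundary. Then $\ln|f|$ is integrable on the boundary line against $ds/(1+s^2)$. Moreover, $f$ cannot decay faster than every exponential along a ray perpendicular to the boundary [15].
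- **(F2)** Two entire functions of finite order with the same zeros differ by the exponential of a polynomial (Hadamard). Zeros are always counted with multiplicity.
- **(F3)** A meromorphic function on a complete Reinhardt domain in $\mathbb C^2$ extends meromorphically to the envelope of holomorphy, which is the logarithmically convex hull of the domain (Levi; see [14]).

Parts (a)–(c) of the next lemma are standard. Part (a) is the argument behind Datko's theorem [5].

**Lemma 5.**

*(a) Let $g>0$ be nonincreasing on $(0,1]$, with $\int_0^yg\le Cyg(y)$ for all $y$. Then $g^{1+\epsilon}$ is integrable for some $\epsilon>0$.*

*(b) Let finitely many entire functions depend continuously on $v>0$, in the sense of locally uniform convergence. If their product is a fixed function that is not identically zero, then the zeros of each factor do not depend on $v$.*

*(c) Let $h$ be bounded and measurable, with $\sum_tp_th(x+d_t)=0$ almost everywhere, where $p_t>0$. If a sequence of translates of $h$ tends to zero almost everywhere, then $h=0$ almost everywhere.*

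*(d) Let $0<\mu<\sigma$. Let $f_1,f_2$ be entire functions with the same zeros such that, with $\xi=\operatorname{Re}\zeta$,*
$$\begin{aligned}|f_i(\zeta)|&\le C(1+|\zeta|)\exp(Ce^{\mu\xi})&&(\xi\ge0),\\ |f_i(\zeta)-1|&\le C(1+|\zeta|)e^{\sigma\xi}&&(\xi\le0).\end{aligned} \tag{3.1}$$
*Then $f_1=f_2$.*

*Proof.* (a) The function $J(y)=\int_0^yg$ satisfies $J'/J\ge1/(Cy)$. Hence $yg(y)\le J(y)\le J(1)y^{1/C}$.

(b) Apply the argument principle on a small circle around each zero of the product.

(c) The Fourier transform of $h$ is supported on the discrete set of real zeros of $\sum_tp_te^{i\omega d_t}$. If $\hat g$ is smooth and compactly supported, then $h*g$ is a bounded exponential polynomial, hence a trigonometric polynomial. Translation preserves the moduli of its coefficients, and a sequence of its translates tends to zero. So $h*g=0$ for every such $g$.

(d) Write $f_1/f_2=e^g$. Given $\zeta$, take the disc with center $\zeta-\rho$ and radius $\rho+1$, where $\rho=C_1(1+|\zeta|)$. For a large constant $C_1$ we have $|f_i|\ge1/2$ at the center. On the disc, $\ln|f_i|\le B:=C(1+|\zeta|+e^{\mu\xi})$. By Jensen's formula the boundary mean of $\big|\ln|f_i|\big|$ is at most $2B+\ln2$. Differentiating the Schwarz formula for $g$ gives
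$$|g'(\zeta)|\le C(1+|\zeta|)^2(1+e^{\mu\xi}).$$
Where $(1+|\zeta|)e^{\sigma\xi}$ is below a small constant, (3.1) and Cauchy's estimate give $|g'(\zeta)|\le C(1+|\zeta|)e^{\sigma\xi}$. Together these bounds yield
$$|g'(\zeta)|\le C(1+|\zeta|)^3\min(e^{\mu\xi},e^{\sigma\xi})\quad\text{on }\mathbb C.$$
Both $g'e^{-\mu\zeta}$ and $g'e^{-\sigma\zeta}$ are then polynomials, so $g'=0$. Finally, both $f_i$ tend to $1$ along the negative axis. ∎

Below, $H_Q(z)$ denotes the Lebesgue measure of $\{y:Q(y)>z\}$.

### 3.2 The Gumbel Case

We show, without using Lemma 2, that *if $c_Q\equiv1$, then $\mathcal O=\mathcal O(Q)$ contains a function $-\lambda\ln y+\mathrm{const}$ with $\lambda>0$.* This includes Lemma 3 for $\gamma=0$.

**Step 1: the transforms.** Every $R\in\mathcal O$ has $c_R\equiv1$. By (2.4), $|R(y)|\le C(1+|\ln y|)$, and $R(y)\ge C^{-1}\ln(1/y)-C$ for $y\le1$. Thus, for $s>0$, we have $\mathbb Ee^{sW}<\infty$ if and only if $\int_0^1e^{sR}<\infty$. The supremum $s_0$ of these $s$ lies in $(0,\infty)$. For each such $s$, (2.5) bounds $\int_0^1e^{sR}$ uniformly on $\mathcal O$. By uniform integrability,
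$$\varphi_R(u,s)=u\int_0^\infty e^{-uy+sR(y)}dy$$
is jointly continuous for $R\in\mathcal O$, $u>0$ and $\operatorname{Re}s<s_0$. It satisfies
$$\prod_t\varphi_R(r_tu,w_ts)\,\varphi_R(r_tu,-w_ts)=\mathbb Ee^{sW},\qquad|\operatorname{Re}s|<s_0. \tag{3.2}$$

Each factor is real analytic in $u$, and is not identically zero by the uniqueness of Laplace transforms. A finite product of such factors cannot vanish identically in $u$. The right side of (3.2) does not depend on $u$, so no factor in (3.2) has a zero.

Also $\int_0^1e^{s_0Q}=\infty$. Otherwise the uniform bound, applied to $Q_{1/y}$, would give $\int_0^ye^{s_0Q}\le Cye^{s_0b(1/y)}\le Cye^{s_0Q(y)}$. Lemma 5(a) would then contradict the definition of $s_0$.

**Step 2: the boundary of the strip.** Call $s_*=s_0+i\tau$ *singular* if $|\varphi_Q(1,s_n)|\to\infty$ for some $s_n\to s_*$ with $\operatorname{Re}s_n<s_0$. By Step 1, $s_0$ is singular. We claim that no other point is.

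Near $y=0$ we have $|e^{-uy}-e^{-y}|\le Cy\le Ce^{-\eta Q(y)}$ for some $\eta>0$. Hence $\varphi_Q(u,s_n)/u-\varphi_Q(1,s_n)$ stays bounded, and $\varphi_Q(u,s_n)/\varphi_Q(1,s_n)\to u$.

Let $N$ be the number of indices with $w_t=1$. Let $\Pi_R(u,s)$ be the product in (3.2) with the $N$ factors $\varphi_R(r_tu,s)$ belonging to these indices removed. It is continuous up to $\operatorname{Re}s=s_0$. Compare (3.2) at $u$ and at $1$, divide by $\varphi_Q(1,s_n)^N$, and pass to the limit. This gives
$$u^N\Pi_Q(u,s_*)=\Pi_Q(1,s_*).$$
The constant on the right is nonzero, again because the product cannot vanish identically in $u$. Since $\varphi_Q(uv,s)=e^{sb(v)}\varphi_{Q_v}(u,s)$, we obtain
$$\Pi_{Q_v}(1,s_*)=\Pi_Q(1,s_*)\exp\{N(s_*b(v)-\ln v)\}. \tag{3.3}$$

For $s_*=s_0$, compactness keeps the left side between positive constants. Therefore
$$s_0b(v)=\ln v+O(1). \tag{3.4}$$
For any singular $s_*$, (3.3) and (3.4) show that $|\Pi_R(1,s_*)|$ is bounded away from zero on $\mathcal O$. So $(R,\theta)\mapsto\Pi_R(1,\theta s_*)$ is continuous and zero-free on $\mathcal O\times[0,1]$, and equals $1$ at $\theta=0$. It therefore has a continuous logarithm, which is bounded. By (3.3), $s_*b(v)-\ln v$ is bounded. Its imaginary part is $\tau b(v)$, so $\tau=0$.

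**Step 3: a Tauberian argument.** We follow Ingham [11]. By (3.4), $Q(y)=-s_0^{-1}\ln y+O(1)$. Hence
$$h(z)=e^{s_0z}\,\mathbb P(Q(E)>z)\,\mathbf 1_{\{z>0\}}$$
is bounded. For $0<\operatorname{Re}s<s_0$ we have $\int e^{(s-s_0)z}h(z)\,dz=(\varphi_Q(1,s)+O(1))/s$. By Step 2, the Fourier transform of $h$ is a locally bounded function away from the origin. If $\hat g\in C_c^\infty(\mathbb R\setminus\{0\})$, the Riemann–Lebesgue lemma gives $h*g(z)\to0$ as $z\to\infty$.

Choose $v_n\to\infty$ such that $Q_{v_n}\to R$ and $e^{s_0b(v_n)}/v_n\to A\in(0,\infty)$. Since $\mathbb P(Q(E)>z+b(v))=1-e^{-H_{Q_v}(z)/v}$,
$$h(z+b(v_n))\longrightarrow Ae^{s_0z}H_R(z)\quad\text{almost everywhere}.$$
The limit is bounded, and its convolution with every such $g$ is zero. Its Fourier transform is supported at the origin, so it is constant. Thus $R(y)=-s_0^{-1}\ln y+\mathrm{const}$. ∎

### 3.3 The Scale Is a Power

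*Proof (Lemma 2).* By (2.4), $|Q(y)|\le C(y^C+y^{-C})$ on $\mathcal K$. There are three cases.

**Case 1: some moment of $W$ is infinite.** Fix $Q\in\mathcal K$ and let $J(p)=\int_0^1|Q|^p$. By (2.5) and the growth bound, $J(p)<\infty$ if and only if $\mathbb E|W|^p<\infty$. The supremum $p_0$ of these $p$ lies in $(0,\infty)$.

Suppose that $J(p_0)<\infty$, and put $g=(Q-Q(L^2))^{p_0}$ on $(0,1]$. Applying (2.5) to $Q_{1/y}$ and then (2.4) gives
$$\frac1y\int_0^y(Q-Q(y))^{p_0}\le Cc(1/y)^{p_0}\le C\big(Q(y)-Q(L^2y)\big)^{p_0}\le Cg(y).$$
Hence $\int_0^yg\le Cyg(y)$, and Lemma 5(a) contradicts the definition of $p_0$. So $J(p)\to\infty$ as $p\uparrow p_0$. The divergence comes from arbitrarily small neighborhoods of $y=0$, so $\mathbb E|Q(E/u)|^p\sim uJ(p)$.

For a small fixed $\eta>0$ and $p$ near $p_0$,
$$\big||x+z|^p-|x|^p-|z|^p\big|\le C\big(|x|^{p-\eta}|z|^\eta+|x|^\eta|z|^{p-\eta}\big).$$
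Apply this repeatedly to the $2T$ independent terms of $S_Q(u)$. The expected cross terms remain bounded, so
$$c(u)^p\,\mathbb E|W|^p\sim2uJ(p)\sum_tr_tw_t^{p_0},\qquad p\uparrow p_0.$$
Comparison with $u=1$ gives $c(u)=u^{1/p_0}$.

In the other two cases all moments of $W$ are finite. For $u>v$, the density of $E/u$ is at most $u/v$ times that of $E/v$. Hence $c(u)^p\le(u/v)^{2T}c(v)^p$ for every $p>0$, so every $c_Q$ is nonincreasing.

**Case 2: all moments are finite and every $Q\in\mathcal K$ is bounded above.** Put $q=Q(0+)-Q$. It is unbounded, by (2.4) and because $c\ge1$ on $(0,1]$. For $z>0$ define
$$I(z)=\inf\Big\{\sum_tr_ty_t:\ \sum_tw_tq(y_t)>z\Big\}.$$
This function is positive, finite, nondecreasing and unbounded. For every $\eta>0$,
$$e^{-uI(z+\eta)}\,\mathbb P\Big(\sum_tw_tq\Big(\frac{E_t}{r_tu}\Big)\le\eta\Big)\le\mathbb P(S_Q(u)>z)\le\mathbb P\Big(\sum_tE_t'\ge uI(z)\Big). \tag{3.5}$$

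Let $\Psi(z)=-\ln\mathbb P(W>z)$. As $u\to\infty$, (3.5) gives $\Psi(z/c(u))\sim uI(z)$ at the continuity points of $I$. The function $c$ is continuous, and it tends to zero because $S_Q(u)\to0$. Thus $\Psi(xz)/\Psi(xz')\to I(z)/I(z')$ as $x\to\infty$, for continuity points $z,z'$. By the characterization theorem of regular variation [3, Theorem 1.4.1], $I(z)=Az^{1/\beta}$ with $A,\beta>0$. Here $1/\beta$ is the index of $\Psi$, so it does not depend on $Q$.

Now fix $u$ and let $z\to\infty$ in (3.5). We get $\Psi(z/c(u))\sim uAz^{1/\beta}$. Comparison with $u=1$ gives $c(u)=u^{-\beta}$.

**Case 3: all moments are finite and some $Q\in\mathcal K$ is unbounded above.** By (2.4), $c_Q$ is not $O(u^{-\eta})$ at infinity for any $\eta>0$. So for every $n\ge2$ there is $v_n$ with $c(nv_n)>(1-1/n)c(v_n/n)$. Any limit point of $Q_{v_n}$ has $c\equiv1$. By Section 3.2, $W$ has characteristic function $\prod_t|\Gamma(1+i\lambda w_ts)|^2$, which decays exponentially.

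It follows that no member of $\mathcal K$ is bounded above. For such a member, with $q$ as in Case 2, the function $\prod_t\mathbb Ee^{-sw_tq(E/r_t)}$ would violate (F1).

Now take any $Q\in\mathcal K$, and suppose that $\sqrt v\,c(v)$ is unbounded on $(0,1]$. Let $v_n$ maximize it over $[1/n,1]$. Then $v_n\to0$, and a limit point of $Q_{v_n}$ has $c(u)\le u^{-1/2}$ for all $u\ge1$. By (2.4) this limit point is bounded above, which is impossible.

Therefore $Q(y)\ge-C\sqrt y$ for $y\ge1$. For $s>0$, finiteness of $\mathbb Ee^{sc(u)W}$ is then equivalent to $\int_0^1e^{sQ}<\infty$, which does not involve $u$. The moment generating function of $W$ has a finite positive abscissa of convergence, so $c\equiv1$. ∎

For $\gamma\ne0$ we now change the centering to $Q(\infty)=0$ if $\gamma>0$, and to $Q(0+)=0$ if $\gamma<0$. By (2.4) these limits are finite and are approached uniformly on $\mathcal K$, so the topology is unchanged. With the new centering,
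$$Q_v(y)=v^{-\gamma}Q(y/v),\qquad C^{-1}y^{-\gamma}\le|Q(y)|\le Cy^{-\gamma}. \tag{3.6}$$

### 3.4 Orbits That Approach a Fixed Point

For $\gamma\le0$, let $\kappa_j^Q(x)$ be the $j$th cumulant of $Q_v(E)-Q_v(E')$, where $v=e^x$. By dominated convergence it is continuous in $Q$ and bounded. Additivity of cumulants gives
$$\sum_t(w_tr_t^\gamma)^j\,\kappa_j^Q(x+\ln r_t)=\text{the $j$th cumulant of }W. \tag{3.7}$$

**Lemma 6.** *If $\gamma\le0$, the functions $\kappa_j^Q$, $j\ge1$, determine $Q\in\mathcal K$.*

*Proof.* They determine, for all $j$ and $u$,
$$\mathbb E\big[Q(E/u)-Q(E'/u)\big]^j=u^2\int_0^\infty\rho e^{-u\rho}\int_0^1\big[Q(\rho\theta)-Q(\rho(1-\theta))\big]^jd\theta\,d\rho.$$
Hence they determine all the inner integrals for almost every $\rho$. The function of $\theta$ in brackets is nonincreasing and has at most logarithmic singularities. Its moments therefore determine its distribution, and so the function itself. Thus $Q(y)-Q(y')$ is determined for almost every pair $(y,y')$. ∎

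*Proof (Lemma 4).* Let $R\in\mathcal O(Q)$ be a fixed point. If $\gamma\le0$, each $\kappa_j^R$ is constant. By (3.7), Lemma 5(c) applies to $\kappa_j^Q-\kappa_j^R$. Lemma 6 then gives $Q=R$.

Let $\gamma>0$. As $u\to0$, any two of the $2T$ terms of $S_Q(u)$ both exceed a fixed positive level in absolute value with probability $O(u^2)$. Consequently
$$u^{-1}\mathbb P(u^\gamma W>z)\longrightarrow\sum_tr_tH_Q(z/w_t)$$
for almost every $z>0$, and the limit does not depend on $Q$. Put $h_Q(x)=e^xH_Q(e^{\gamma x})$. This function is bounded, the flow acts on it by translation, and $h_R$ is constant. The sum $\sum_tr_tw_t^{1/\gamma}h_Q(x-\gamma^{-1}\ln w_t)$ is the same for $Q$ and $R$. Lemma 5(c) gives $h_Q=h_R$, so $Q=R$. ∎

### 3.5 The Weibull Case

*Proof (Lemma 3 for $\gamma<0$).* Write $\beta=-\gamma$ and $q_v=-Q_v$, so that $q_v(y)\asymp y^\beta$ uniformly in $v$. Define
$$m_v(u,s)=\int_0^\infty e^{-uy-sq_v(y)}dy,\qquad P_v(u,s)=\prod_tm_v(r_tu,w_ts).$$
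For $u>0$ and imaginary $s$, the characteristic function of $S_{Q_v}(u)$ shows that
$$P_v(u,s)P_v(u,-s)\ \text{ does not depend on }v. \tag{3.8}$$
By analyticity this extends to $\operatorname{Re}u>0$.

**Case 1: $\beta<1$.** For $u>0$, the function $m_v(u,\cdot)$ is entire of finite order. By (3.8), Lemma 5(b) and (F2), the ratio $m_v(r_1,s)/m_1(r_1,s)$ is the exponential of a real polynomial. Numerator and denominator are both of order $s^{-1/\beta}$ as $s\to+\infty$, and they agree at $s=0$. So the ratio is $1$. Thus $q_v(E/r_1)$ and $q_1(E/r_1)$ have the same law, and $q_v=q_1$ by monotonicity.

**Case 2: $\beta>1$.** Now $m_v$ is holomorphic on $\mathbb C\times\{\operatorname{Re}s>0\}$ and has finite order in $u$. Fix $v\neq1$ and set
$$\Theta(u,s)=\frac{P_v(u,s)}{P_1(u,s)}\quad(\operatorname{Re}s>0),\qquad \Theta(u,s)=\frac{P_1(u,-s)}{P_v(u,-s)}\quad(\operatorname{Re}s<0).$$
Near $(1,0)$ both formulas extend continuously to $\operatorname{Re}s=0$, where they agree by (3.8). By Morera's theorem, $\Theta$ is holomorphic on a small bidisc $D\times D'$ centered at $(1,0)$.

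It is also meromorphic on $\mathbb C\times D''$, where $D''$ is any disc with closure in $D'\cap\{\operatorname{Re}s>0\}$. After an automorphism of $D'$ that makes $D''$ concentric with it, $(D\times D')\cup(\mathbb C\times D'')$ is a complete Reinhardt domain about $(1,0)$. Its logarithmically convex hull is $\mathbb C\times D'$. By (F3), $\Theta$ extends meromorphically to this set.

Near $(0,0)$, write $\Theta$ as a quotient of two convergent power series. In each series, collect the monomials $u^is^j$ of least weight $i+\beta j$. Take $u,s>0$ at which neither of the resulting polynomials vanishes. Then
$$\frac{P_{v\epsilon}(u,s)}{P_\epsilon(u,s)}=\Theta(\epsilon u,\epsilon^\beta s)$$
has a limit in $[0,\infty]$ as $\epsilon\downarrow0$. The quantity $P_\epsilon(u,s)$ stays between positive constants. Telescoping along powers of $v$ therefore shows that the limit is $1$.

Replace $Q$ by a limit point of $Q_\epsilon$ as $\epsilon\downarrow0$. For this new function and every $v$, we have $P_v=P_1$ on a dense subset of $(0,\infty)^2$, and hence everywhere. Apply Lemma 5(b) and (F2) in the variable $u$, with $s=1$. The ratio $m_v(u,1)/m_1(u,1)$ is the exponential of a real polynomial, and it tends to $1$ as $u\to+\infty$. So it equals $1$. Uniqueness of Laplace transforms gives $q_v=q_1$.

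**Case 3: $\beta=1$ and (2.2) holds.** In (3.7), the terms with the largest $w_t/r_t$ have the same shift $\ln r_t$. For large $j$, their total coefficient exceeds the sum of all the other coefficients. Comparing oscillations over $x\in\mathbb R$ shows that $\kappa_j^Q$ is constant for all large $j$. Hence
$$|\mathbb Ee^{isq_v(E)}|^2=e^{p(s)}\,|\mathbb Ee^{isq_1(E)}|^2$$
near $s=0$, for a real polynomial $p$ with $p(0)=0$. Both sides are real analytic, so the identity holds on $\mathbb R$. By (F1), $|p(s)|/(1+s^2)$ is integrable, and so $p=0$. All the $\kappa_j^Q$ are therefore constant, and Lemma 6 gives $Q_v=Q$. ∎

### 3.6 The Fréchet Case

Here the characteristic function of a maximum is not analytic at the origin. Its expansion there involves two pieces of $Q$, one near $y=1$ and one at a scale that shrinks with the argument. We treat the second scale as an independent parameter. Holding that parameter fixed produces an entire function to which Lemma 5 applies.

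*Proof (Lemma 3 for $\gamma>0$).* Let $\mathcal M$ be a minimal nonempty closed invariant subset of the given orbit closure. For every $Q\in\mathcal M$, minimality provides $x_n\to+\infty$ with $Q_{e^{x_n}}\to Q$. We show that every $Q\in\mathcal M$ is a fixed point.

**Step 1: the entire function.** For integers $j,l\ge0$, put $d=l+1-\gamma j$. Let $G_{jl}$ be the primitive of $y^lQ(y)^j$ that vanishes at $0$ if $d>0$, at $\infty$ if $d<0$, and at $1$ if $d=0$. Set $g_{jl}(x)=e^{dx}G_{jl}(e^{-x})$. Then $g_{jl}'(x)=d\,g_{jl}(x)-(e^{-\gamma x}Q(e^{-x}))^j$, and (3.6) gives
$$|d\,g_{jl}|\le C^j,\qquad|g_{jl}'|\le2C^j. \tag{3.9}$$

For fixed $r>0$ and real $w$, and for $\tau\in\mathbb R$, $\zeta\in\mathbb C$, define
$$\begin{aligned}f(Q,\tau;\zeta)={}&r\int_1^\infty e^{-ry+iwe^{\gamma\zeta}Q(y)}dy+re^\zeta\int_0^1e^{-re^\zeta y+iwQ_{e^\tau}(y)}dy\\&+r\sum_{j,l\ge0}\frac{(iw)^j(-r)^l}{j!\,l!}\Big[e^{\gamma j\zeta}g_{jl}(0)-e^{(l+1)\zeta}g_{jl}(\tau)\Big].\end{aligned} \tag{3.10}$$
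By (3.9), the modulus of the bracket is at most
$$C^j(|\zeta|+2|\tau|)\max\big(|e^{\gamma j\zeta}|,|e^{(l+1)\zeta}|\big). \tag{3.11}$$
Thus $f$ is entire in $\zeta$ and jointly continuous in its three arguments.

At $\zeta=-\tau\le0$, the three parts of (3.10) are the integrals of $r\exp\{-ry+iwe^{-\gamma\tau}Q(y)\}$ over $(1,\infty)$, $(0,e^{-\tau})$ and $(e^{-\tau},1)$, respectively. Hence
$$f(Q,\tau;-\tau)=\mathbb E\exp\{iwe^{-\gamma\tau}Q(E/r)\}. \tag{3.12}$$

**Step 2: growth.** We claim that $f(Q,0;\cdot)$ satisfies (3.1) with
$$\mu=\frac{\gamma}{1+\gamma}<\sigma=\min(1,\gamma).$$
For $\xi\le0$, the first integral term is $e^{-r}+O(e^{\gamma\xi})$ and the second is $O(e^\xi)$. The terms with $j=0$ sum to $1-e^{-r}+O(e^\xi)$. The remaining terms are covered by (3.11).

For $\xi\ge0$, let $Y=e^{\mu\xi}$. Move the endpoint $1$ to $Y$ in the first integral and to $Ye^{-\xi}$ in the second. Termwise integration shows that $f$ is unchanged if the bracket is replaced by
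$$e^{\gamma j\zeta}G_{jl}(Y)-e^{(l+1)\zeta}G_{jl}(Ye^{-\xi})=e^{\gamma j\zeta}Y^d\big[g_{jl}(-\ln Y)-e^{id\operatorname{Im}\zeta}g_{jl}(\xi-\ln Y)\big].$$
Since $e^{\gamma\xi}=Y^{1+\gamma}$, (3.9) bounds its modulus by $3C^j|\zeta|Y^{j+l+1}$. Both new integral terms are $O(e^{CY})$. This proves the claim.

**Step 3: transferring the convolution identity.** Fix $s\in\mathbb R$. Let $\Phi(Q,\tau;\zeta)$ be the product of the $2T$ functions (3.10) with $(r,w)=(r_t,\pm w_ts)$. By (3.12),
$$\Phi(Q,\tau;-\tau)=\mathbb E\exp\{ise^{-\gamma\tau}W\},\qquad Q\in\mathcal M,\ \tau\ge0. \tag{3.13}$$

For every $n$ there is an expansion, uniform in $Q\in\mathcal M$, $\tau\in\mathbb R$ and real $\zeta\le0$,
$$\Phi(Q,\tau;\zeta)=\sum_{\lambda\le n}p_\lambda(Q,\tau)e^{\lambda\zeta}+O\big((1+|\tau|+|\zeta|)^{2T}e^{n\zeta}\big). \tag{3.14}$$
Here $\lambda$ runs over the locally finite set $\{l+\gamma j:j,l\ge0\}$. To obtain it, expand the integrals in (3.10) in powers of $e^{\gamma\zeta}$ and $e^\zeta$, and use (3.11) for the brackets with $\min(\gamma j,l+1)>n$. Among the other brackets the nonzero values of $d$ are bounded away from zero, so their two terms can be summed separately. A bracket with $d=0$ is a single power, with coefficient $g_{jl}(0)-g_{jl}(\tau)$. It follows that each $p_\lambda$ is continuous and is $O((1+|\tau|)^{2T})$.

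Replacing $Q$ by $Q_{e^x}$ replaces $g_{jl}$ by $g_{jl}(x+\cdot)$, up to an additive constant when $d=0$. So each coefficient of $f(Q_{e^x},z-x;\zeta)$ is a function of $x$ plus a function of $z$. The kernel $(x,z)\mapsto p_\lambda(Q_{e^x},z-x)$ therefore has finite rank.

Fix $v>0$, and put $D_\lambda(Q,\tau)=p_\lambda(Q_v,\tau)-p_\lambda(Q,\tau)$. Suppose that some $D_\lambda$ is not identically zero on $\mathcal M\times\mathbb R$, and take the least such $\lambda$. By (3.13) and (3.14), there is $\eta>0$ such that $D_\lambda(Q,\tau)=O(e^{-\eta\tau})$ as $\tau\to+\infty$, uniformly in $Q$.

For fixed $Q$, the kernel $K(x,z)=D_\lambda(Q_{e^x},z-x)$ has finite rank. Choosing a nonsingular submatrix of maximal size gives a finite representation
$$K(x,z)=\sum_{i,i'}A_{ii'}K(x,z_i)K(x_{i'},z).$$
The factors $K(x,z_i)$ grow at most polynomially in $x$, and the factors $K(x_{i'},z)$ decay exponentially as $z\to+\infty$. Hence, for every fixed $\tau$,
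$$D_\lambda(Q_{e^x},\tau)=K(x,x+\tau)\longrightarrow0,\qquad x\to+\infty.$$
Taking $x$ along a sequence with $Q_{e^x}\to Q$ gives $D_\lambda(Q,\tau)=0$, a contradiction. Thus all the $D_\lambda$ vanish.

**Step 4: conclusion.** The function
$$\frac{\Phi(Q_v,0;\zeta)-\Phi(Q,0;\zeta)}{(1-\zeta)^{2T}}$$
is bounded in the left half-plane by Step 2. By Step 3 it decays faster than every exponential along the negative axis, so it vanishes by (F1). Thus $\Phi(Q_v,0;\cdot)$ does not depend on $v$.

Lemma 5(b) and (d) now give $f(Q_v,0;\cdot)=f(Q,0;\cdot)$ for each factor. Evaluating at $\zeta=0$ and using (3.12), we get
$$\mathbb Ee^{isQ_v(E/r_1)}=\mathbb Ee^{isQ(E/r_1)}.$$
Since $s$ was arbitrary and both functions are nonincreasing, $Q_v=Q$. ∎

## 4. Selecting a Growing Number of Populations

### 4.1 Statistical Framework

Suppose that population $i$ yields the statistic $\theta_i+\sigma X_i$, where the $X_i$ are i.i.d. with a continuous symmetric distribution $F$. The Gaussian $F$ corresponds to Bechhofer's procedure [1], and Student's distribution to that of Dudewicz and Dalal [6]. The $s_k$ populations with the largest statistics are selected. The top $s_k$ parameters exceed the others by at least $\Delta>0$.

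Moving the two groups of parameters toward each other can only decrease the probability of correct selection. Its infimum is therefore
$$\mathbb P\big(M_k^{(1)}+M_k^{(2)}\le\Delta/\sigma\big),$$
where the blocks have sizes $k-s_k$ and $s_k$. Let $h_k(p)$ be the $p$-quantile of this sum. The probability of correct selection is guaranteed to be at least $p$ exactly when $\Delta/\sigma\ge h_k(p)$.

### 4.2 Asymptotic Critical Constants

**Corollary 4.1.** *Let $s_k/k\to r\in(0,1)$. The following are equivalent.*

1. *For some $a_k>0$ and $b_k$, the functions $a_k(h_k(p)-b_k)$ converge almost everywhere on $(0,1)$ to a finite limit that is not almost everywhere constant.*
2. *$F\in D(G_\gamma)$ for some $\gamma$.*

*The limit is then, up to location and scale, the quantile function of $(1-r)^\gamma Y_1+r^\gamma Y_2$, with $Y_1,Y_2$ i.i.d. from $G_\gamma$.*

*Proof.* Almost everywhere convergence of quantile functions is equivalent to convergence in law. The weights are equal, so (2.2) holds. Apply Theorem 2.1 and Corollary 2.2. ∎

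The framework of [12] also admits $s_k=o(k)$. For general sequences of this kind no converse is possible. Our construction adapts Green's observation [7] that maxima can have arbitrary limits along subsequences.

**Theorem 4.2.** *Let $V$ be any nondegenerate random variable, let $0<\rho\le1$, and let $\eta_k\to0$ be positive. There are a continuous symmetric $F$ and nondecreasing integers $s_k\to\infty$, with $s_k=o(k^\rho)$ and $s_k\ge\eta_kk^\rho$ for large $k$, such that*
$$a_k\big(M_k^{(1)}+M_k^{(2)}-b_k\big)\xrightarrow{\mathcal L}V$$
*for suitable $a_k>0$ and $b_k$. If $V$ is not of extreme value type, then $F$ lies in no max-domain of attraction.*

*Proof.* Choose nondecreasing integers $L_j\ge2$ that tend to infinity so slowly that $L_{j+1}^{-4}\ge\sup_{k\ge4^j}\eta_k$ for large $j$. Put $n_1=1$ and $n_{j+1}=n_jL_jL_{j+1}$. Define
$$s_k=n_j\quad\text{when}\quad n_jL_j^2\le k^\rho<n_{j+1}L_{j+1}^2,$$
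and $s_k=1$ for smaller $k$. In the displayed range, $k\ge4^j$ and $L_{j+1}^{-4}\le s_k/k^\rho\le L_j^{-2}$. So $s_k$ has the required size.

Let $U$ be nonincreasing with $U(E)\overset d=V$. The intervals $I_j=[1/(n_jL_j),L_j/n_j]$ are adjacent and cover $(0,L_1]$. On $I_j$ set
$$Q(y)=\beta_j+\varepsilon_j\big(U(n_jy)-n_jy/j\big).$$
Start with $\beta_1=0$ and $\varepsilon_1=1$. Choose $0<\varepsilon_{j+1}\le\varepsilon_j/2$ so that the oscillation on $I_{j+1}$ is at most $\varepsilon_j/j$. Choose $\beta_{j+1}$ so that the two formulas agree at their common endpoint. Extend $Q$ beyond $L_1$ with slope $-1$.

The function $Q$ is strictly decreasing, so the law $F$ of $Q(E)$ is continuous. By construction,
$$\big(Q(E/n_j)-\beta_j\big)/\varepsilon_j\longrightarrow U(E)\quad\text{almost surely}. \tag{4.1}$$
This gives the limit of the smaller block. For the larger block, $(k-s_k)/(n_jL_j)\ge L_j-1\to\infty$. With probability tending to one, its maximum therefore lies between $Q(1/(n_jL_j))$ and $Q(0+)$. These values differ by at most $2\varepsilon_j/j$. The convergence follows with $a_k=1/\varepsilon_j$ and $b_k=\beta_j+Q(0+)$.

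To make $F$ symmetric, shift a median to zero and replace the lower half by the reflection of the upper half. Apart from the shift, this affects the maxima with probability tending to zero. Finally, if $F$ lies in a domain of attraction, then (4.1) and convergence of types force $V$ to be of extreme value type. ∎

## 5. Discussion

For proportional blocks and nondegenerate limits, the domain of attraction hypothesis in [12] cannot be weakened under the conditions of Corollary 2.2. These conditions cover every sum and every signed sum of partial maxima. Theorem 4.2 shows that some restriction on the block sizes is necessary.

We have not proved the converse when $\gamma=-1$ and (2.2) fails. The following example shows why this case differs from the others. Write $y=e(y)+o(y)$, where $e(y)$ and $o(y)$ collect the even and odd powers of two in the binary expansion of $y$. The binary digits of an exponential variable are independent [16]. The function $q=e+2o$ satisfies $y\le q(y)\le2y$ and $2q(y/2)=o(y)+2e(y)$. Regrouping the digits gives
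$$q\Big(\frac{E_1}{u}\Big)+2q\Big(\frac{E_2}{2u}\Big)\overset d=\frac{E_1+2E_2}{u}\qquad\text{for every }u>0.$$
With weights and shares both in the ratio $1:2$, the equation defining $\mathcal K$ thus has a nonlinear solution of the right growth. This solution is not monotone, so it is not a counterexample. It shows that a proof in the remaining case must use monotonicity for more than the growth bounds.

Three questions remain.

1. Does Theorem 2.1 hold at $\gamma=-1$ without (2.2), for any number of blocks?
2. The sequence $s_k$ in Theorem 4.2 has large jumps. Does the converse hold for regular sequences such as $s_k=\lfloor k^\rho\rfloor$ with $0<\rho<1$?
3. Is there an analogue for three or more blocks drawn from different distributions?
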